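# SENSITIVITY OF SOLUTIONS TO THE STEP SIZES IN A SYSTEM OF NONLINEAR QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

A system of two quasivariational inequalities involving strongly monotone Lipschitz mappings and a maximal monotone mapping $M$ is studied as its two step sizes tend to zero in a fixed ratio. As a function of their sum $t$, the solution is shown to be a curve of finite energy and of speed $O(t^{-1/2})$. Conversely, every such curve is realized near $t=0$ by a suitable system with two additional coordinates. When $M$ is calm at the limit point, the exact order of convergence is determined. On the positive semidefinite cone this order is $t^{2/3}$, $t^{3/4}$, or $t$, unless the solution is constant, and a criterion for each case is given. The same orders are obtained for an iterative algorithm with sufficiently slowly decreasing steps.

## 1. Introduction

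In 2001, Verma [16] considered a system of two variational inequalities in which two step sizes $\rho$ and $\beta$ are part of the problem itself. Wu et al. [17] and Nie et al. [13] gave the two inequalities different forcing terms $f$ and $g$. Later, Liu et al. [9] allowed a general maximal monotone mapping $M$, proved unique solvability for small $\rho$ and $\beta$, and studied the dependence of the solution on an external parameter. When $f\neq g$, the solution generally depends on $\rho$ and $\beta$ as well. This raises a question which does not seem to have been considered: along which curves, and how fast, can the solution move as the step sizes vanish?

The closest results concern incremental methods, since a solution of the system is a cycle of such a method. Baillon et al. [1] showed that, under suitable conditions, cycles of under-relaxed nonexpansive mappings shrink to fixed points of their average. For strongly convex problems with a projection after every component, Nedić and Bertsekas [12] obtained the error $O(\sqrt t)$ for a constant step $t$, and $O(n^{-1/2})$ for suitable steps $c/n$. For smooth unconstrained problems, Gürbüzbalaban et al. [4], following an example of Luo [10], improved these bounds to $O(t)$ and $O(n^{-1})$. Mishchenko et al. [11] obtained the faster rate with constraints for a different method, which applies the resolvent only once per cycle. Li [8] gave a lower bound for that variant.

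In this paper, we answer the question for strongly monotone Lipschitz mappings and a fixed ratio $\rho/\beta$. With $t=\rho+\beta$, we prove that the solution curve has finite energy and speed $O(t^{-1/2})$. We also show that near $t=0$ every curve with these two properties is a component of a solution curve. Thus the error is always $o(\sqrt t)$, and nothing better holds even for convex sets in $\mathbb R^3$. If $M$ is calm at the limit point, we obtain matching upper and lower bounds from the geometry of a single value of $M$. Every exponent in $(1/2,1)$ occurs for a cone in $\mathbb R^3$, whereas on the positive semidefinite cone a nonconstant solution has exponent $2/3$, $3/4$, or $1$. Finally, we transfer these orders to the incremental algorithm with slowly decreasing steps. For two smooth strongly convex components, this sharpens the rate of [12] and shows that the rate of [4] can fail under constraints.

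## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $M:H\to2^H$ is maximal monotone, and $J_\rho=(I+\rho M)^{-1}$. Recall from [2] that $J_\rho$ is nonexpansive, the values of $M$ are closed and convex, and the graph of $M$ is sequentially closed in the strong–weak topology. The mappings $A,B:H\to H$ are $\mu$-strongly monotone and $L$-Lipschitz, with $\mu>0$. For $\rho,\beta>0$, we seek $x,y\in H$ with

$$
0\in\rho Ay+x-y+\rho Mx,\qquad 0\in\beta Bx+y-x+\beta My. \tag{2.1}
$$

If $A=S(\cdot,\lambda)-T(\cdot,\lambda)-f$ and $B=S(\cdot,\lambda)-T(\cdot,\lambda)-g$, then (2.1) is the system of Liu et al. [9]. The hypotheses of either of their Theorems 3.4 and 3.5 make $A$ and $B$ strongly monotone and Lipschitz.

If, in addition, $M$ is a subdifferential, we obtain the system of [13]. If $M$ is the normal cone mapping $N_K$ of a closed convex set $K$, we obtain that of [17]. All our examples are of this last kind, with $S-T=I$.

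Fix $\tau\in(0,1)$ and put

$$
\sigma=1-\tau,\qquad \kappa=\tau\sigma,\qquad \rho=\tau t,\qquad \beta=\sigma t,\qquad t_0=\mu/L^2 .
$$

Let $0<t\le t_0$. As in [9], the mappings $I-\rho A$ and $I-\beta B$ are contractions, and $F_t=J_\rho(I-\rho A)J_\beta(I-\beta B)$ has a Lipschitz constant $\theta(t)<1$ given by

$$
\theta(t)^2=(1-2\mu\rho+L^2\rho^2)(1-2\mu\beta+L^2\beta^2)=1-2\mu t+O(t^2). \tag{2.2}
$$

Hence (2.1) has a unique solution $(x(t),y(t))$, where $x(t)$ is the fixed point of $F_t$ and $y(t)=J_\beta(I-\beta B)x(t)$. Likewise, the averaged inclusion

$$
0\in\tau A\bar x+\sigma B\bar x+M\bar x \tag{2.3}
$$

has a unique solution $\bar x$. We set $x(0)=y(0)=\bar x$ and

$$
E(t)=\|x(t)-\bar x\|+\|y(t)-\bar x\|,
$$

$$
Q=M\bar x,\qquad \bar w=-\tau A\bar x-\sigma B\bar x\in Q,\qquad d=B\bar x-A\bar x .
$$

For the system of [9], $d=f-g$. The letter $C$ denotes positive constants depending only on $A,B,M,\tau,\mu,L$. The symbol $\asymp$ means that the ratio of two quantities lies between two positive constants for all small values of the argument, or for all large indices.

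*Definition 2.1.* A curve $z:[0,T]\to H$ is called *admissible* if it is absolutely continuous and

$$
\int_0^T\|\dot z(t)\|^2\,dt<\infty,\qquad \operatorname*{ess\,sup}_{0<t<T}\ t\|\dot z(t)\|^2<\infty .
$$

*Definition 2.2.* The mapping $M$ is called *calm at $\bar x$* if for each $R>0$ there is $c_R>0$ such that $\operatorname{dist}(u,Q)\le c_R\|x-\bar x\|$ whenever $u\in Mx$ and $\|u\|\le R$.

It suffices to check this for $x$ near $\bar x$. In finite dimensions, piecewise polyhedral mappings are calm [14]. If $K$ is a closed convex cone, then $N_K$ is calm at $0$, since $N_K(x)\subseteq N_K(0)$.

*Definition 2.3.* For $s\ge0$, let

$$
D(s)=\{u-v:\ u,v\in Q,\ \|\tau u+\sigma v-\bar w\|\le s\}. \tag{2.4}
$$

Thus $p\in D(s)$ if and only if $\bar w+m+\sigma p$ and $\bar w+m-\tau p$ belong to $Q$ for some $m$ with $\|m\|\le s$. The set $D(0)$ is closed and convex and contains $0$. Let $\bar p$ be the projection of $d$ onto $D(0)$, and put

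$$
\bar\xi=d-\bar p,\qquad \Gamma(s)=\|\bar\xi\|^2-\operatorname{dist}(d,D(s))^2,\qquad G(s)=s+\Gamma(s). \tag{2.5}
$$

The function $\Gamma$ is nondecreasing, with $\Gamma(0)=0$, and it is concave because the graph of $D$ is convex. Writing $\Gamma'$ and $G'$ for right derivatives, define

$$
\omega(t)=\inf\{s>0:\ s\ge tG'(s)\},\qquad t>0. \tag{2.6}
$$

**Lemma 2.4.** *The function $\omega$ is nondecreasing, and $t\le\omega(t)<\infty$. For $c\ge1$ and $s,t>0$, the following statements hold:*

(a) *$\omega(ct)\le c\,\omega(t)$;*

(b) *if $s\le ctG'(s)$, then $s\le c\,\omega(t)$, and if $tG'(s)\le cs$, then $\omega(t)\le cs$;*

(c) *if $G(s)\asymp s^\gamma$ for some $\gamma\in(0,1]$, then $\omega(t)\asymp t^{1/(2-\gamma)}$.*

*Proof.* The first assertions hold because $G'$ is nonincreasing and $G'\ge1$. If $s\ge tG'(s)$, then $cs\ge ctG'(cs)$, which gives (a).

If $s\le ctG'(s)$, then $r<ctG'(r)$ for $0<r<s$, so $s\le\omega(ct)\le c\,\omega(t)$. If $tG'(s)\le cs$, then $tG'(cs)\le cs$. This proves (b).

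For (c), concavity gives

$$
\frac{G(ks)-G(s)}{(k-1)s}\le G'(s)\le\frac{G(s)}s\qquad(k>1).
$$

Taking $k$ large and fixed, we obtain $G'(s)\asymp s^{\gamma-1}$. Now apply (b) with $s=t^{1/(2-\gamma)}$. □

**Lemma 2.5** [5]. *For $\phi\in L^2(0,T)$, let $\phi^*(r)$ be the supremum of the means of $|\phi|$ over the subintervals of $[0,T]$ containing $r$. Then $\phi^*\in L^2(0,T)$.*

## 3. Main results

We first describe the solution curves, then determine their order of convergence, and finally treat an iterative algorithm. Put $\xi(t)=(x(t)-y(t))/(\kappa t)$ for $t>0$, and $\xi(0)=\bar\xi$. Then (2.1) takes the form

$$
x-y=\kappa t\xi,\qquad -Ay-\sigma\xi\in Mx,\qquad -Bx+\tau\xi\in My. \tag{3.1}
$$

For every $p\in H$,

$$
-A\bar x-\sigma(d-p)=\bar w+\sigma p,\qquad -B\bar x+\tau(d-p)=\bar w-\tau p, \tag{3.2}
$$

so (3.1) holds at $t=0$ as well. Define

$$
\psi(t)=\|\bar\xi\|^2-\Big(1-\frac t{t_0}\Big)\|\xi(t)\|^2,\qquad 0\le t\le t_0 .
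$$

The following comparison adapts a device of Crandall and Pazy [3].

**Lemma 3.1.** *Let $0\le t'<t\le t_0$, and write $x,y,\xi$ for $x(t),y(t),\xi(t)$. Suppose that $x',y',\xi',m\in H$ satisfy*

$$
x'-y'=\kappa t'\xi',\qquad m-Ay'-\sigma\xi'\in Mx',\qquad m-Bx'+\tau\xi'\in My' .
$$

*Then $R=\|x-x'\|+\|y-y'\|$ satisfies*

$$
\frac\mu\kappa R^2+t\|\xi-\xi'\|^2\le(t-t')\Big[\Big(1-\frac{t'}{t_0}\Big)\|\xi'\|^2-\Big(1-\frac t{t_0}\Big)\|\xi\|^2\Big]+\frac{2\|m\|R}{\kappa^2}. \tag{3.3}
$$

*Proof.* Put $\zeta=t\xi-t'\xi'$, so that $(x-x')-(y-y')=\kappa\zeta$. Apply the monotonicity of $M$ at $x,x'$ and at $y,y'$, and add the results with weights $\tau$ and $\sigma$. This gives

$$
\tau\langle x-x',Ay-Ay'\rangle+\sigma\langle y-y',Bx-Bx'\rangle+\kappa^2\langle\zeta,\xi-\xi'\rangle\le\|m\|R .
$$

Moreover,

$$
\langle x-x',Ay-Ay'\rangle\ge\mu\|y-y'\|^2-\kappa L\|\zeta\|\|y-y'\|\ge\frac\mu2\|y-y'\|^2-\frac{\kappa^2}{2t_0}\|\zeta\|^2,
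$$

and the analogous estimate holds for $B$. By the Cauchy–Schwarz inequality, $\sigma\|x-x'\|^2+\tau\|y-y'\|^2\ge\kappa R^2$. Therefore

$$
\frac\mu\kappa R^2+2\langle\zeta,\xi-\xi'\rangle-\frac{\|\zeta\|^2}{t_0}\le\frac{2\|m\|R}{\kappa^2}.
$$

Now substitute the identities

$$
\begin{aligned}
2\langle\zeta,\xi-\xi'\rangle&=(t+t')\|\xi-\xi'\|^2+(t-t')\big(\|\xi\|^2-\|\xi'\|^2\big),\\
\|\zeta\|^2&=tt'\|\xi-\xi'\|^2+(t-t')\big(t\|\xi\|^2-t'\|\xi'\|^2\big),
\end{aligned}
$$

and use $t+t'-tt'/t_0\ge t$. □

**Theorem 3.2.** *The curves $x(\cdot)$ and $y(\cdot)$ are admissible on $[0,t_0]$, and*

$$
\int_0^{t_0}\big(\|\dot x(t)\|+\|\dot y(t)\|\big)^2dt\le\frac\kappa\mu\|\bar\xi\|^2. \tag{3.4}
$$

*As $t\to0$, we have $\psi(t)\to0$, $\xi(t)\to\bar\xi$ strongly, and $E(t)=o(\sqrt t)$. If $\bar\xi=0$, then $E$ vanishes identically. If $\bar\xi\ne0$, then $t\le CE(t)$ for small $t$.*

*Proof.* Lemma 3.1 with $m=0$ gives, for $0\le t'<t\le t_0$,

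$$
\frac\mu\kappa\big(\|x(t)-x(t')\|+\|y(t)-y(t')\|\big)^2+t\|\xi(t)-\xi(t')\|^2\le(t-t')\big(\psi(t)-\psi(t')\big). \tag{3.5}
$$

Thus $\psi$ is nondecreasing, with $\psi(0)=0$ and $\psi(t_0)=\|\bar\xi\|^2$. Taking $t'=0$, we obtain

$$
\frac{\mu E(t)^2}{\kappa t}+\|\xi(t)-\bar\xi\|^2\le\psi(t)\le\|\bar\xi\|^2. \tag{3.6}
$$

In particular, $\|\xi(t)\|\le2\|\bar\xi\|$ and $E(t)\to0$.

Let $\xi_*$ be a weak sequential cluster point of $\xi(t)$ as $t\to0$. Passing to the limit in (3.1) and using (3.2), we find $d-\xi_*\in D(0)$, so $\|\xi_*\|\ge\|\bar\xi\|$. Hence $\liminf_{t\to0}\|\xi(t)\|\ge\|\bar\xi\|$, and so $\psi(t)\to0$. The assertions about $E$ and $\xi$ now follow from (3.6) and $E(t)\ge\kappa t\|\xi(t)\|$.

To prove admissibility, put $\Delta=\psi(t)-\psi(t')$ and $r=(t-t')/t$. By the definition of $\psi$ and (3.5),

$$
\Delta\le4\|\bar\xi\|\,\|\xi(t)-\xi(t')\|+4\|\bar\xi\|^2r\le4\|\bar\xi\|\sqrt{r\Delta}+4\|\bar\xi\|^2r\le\tfrac12\Delta+12\|\bar\xi\|^2r .
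$$

Inserting $\Delta\le24\|\bar\xi\|^2r$ into (3.5), we see that the increments of $x$ and $y$ over $[t',t]$ are at most $C(t-t')/\sqrt t\le C\int_{t'}^ts^{-1/2}ds$. Both curves are therefore absolutely continuous, with speed at most $Ct^{-1/2}$. Finally, (3.5) gives $(\mu/\kappa)(\|\dot x\|+\|\dot y\|)^2\le\dot\psi$ almost everywhere, and integration yields (3.4). □

The next theorem is a converse.

**Theorem 3.3.** *Let $H_0$ be a real Hilbert space, let $z:[0,T]\to H_0$ be admissible, and put $H=H_0\times\mathbb R^2$. There exist a compact convex set $K\subset H$, elements $f,g\in H$, and $t_1>0$ with the following property. For $A=I-f$, $B=I-g$, $M=N_K$, and $\rho=\beta=t/2$, the $H_0$-components of $x(t)$ and $y(t)$ both equal $z(t)$ for all $t\in[0,t_1]$.*

*Proof.* Translating $K,f,g$ by the same vector translates the solution, so we may assume $z(0)=0$. Let $\phi=\|\dot z\|$, and choose $c$ with $\phi(r)\le cr^{-1/2}$ almost everywhere. Then $\phi^*(r)\le2cr^{-1/2}$, and $\phi^*\in L^2$ by Lemma 2.5. Define

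$$
q(t)=\int_0^t\big(1+\phi^*(r)^2\big)dr,\qquad a(t)=\frac{t(\delta-q(t))}{4-t},
$$

where $\delta$ is so large that $(\delta-1)/4-(1+4c^2)/3\ge3$. Choose $t_1\le\min\{1,T\}$ with $q(t_1)\le1$. Almost everywhere on $[0,t_1]$ we have $t\dot q\le1+4c^2$, and hence

$$
3\le\dot a=\frac{4(\delta-q)}{(4-t)^2}-\frac{t\dot q}{4-t}\le\delta .
$$

After decreasing $t_1$, we can define an absolutely continuous function $h>-1$ by

$$
\|z(t)\|^2+(1+h(t))^2=1+2\int_0^tq(r)\dot a(r)\,dr. \tag{3.7}
$$

Here $(1+h)\dot h=q\dot a-\langle z,\dot z\rangle$, and $q,z,h$ vanish at $0$. Decreasing $t_1$ once more, we may assume $|\dot h|\le1+\phi$.

Put $f=(0,\delta,-1)$, $g=(0,-\delta,-1)$, and

$$
x_\pm(t)=(z(t),\pm a(t),h(t)),\qquad u_\pm(t)=(-z(t),\pm q(t),-1-h(t)).
$$

The definition of $a$ gives, for $t>0$,

$$
u_+=f-x_--\frac2t(x_+-x_-),\qquad u_-=g-x_++\frac2t(x_+-x_-). \tag{3.8}
$$

Let $K$ be the closed convex hull of the two curves $x_\pm([0,t_1])$. It is compact. We claim that $u_\pm(t)\in N_K(x_\pm(t))$.

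For distinct $r,t\in[0,t_1]$, (3.7) yields

$$
\langle u_+(t),x_+(r)-x_+(t)\rangle=\frac{\|z(r)-z(t)\|^2+|h(r)-h(t)|^2}2-\int_t^r(q(s)-q(t))\dot a(s)\,ds. \tag{3.9}
$$

Let $k$ be the mean of $\phi$ between $r$ and $t$. The first term on the right is at most

$$
\tfrac12\big(k^2+(1+k)^2\big)(r-t)^2\le\tfrac32(1+k^2)(r-t)^2 .
$$

Between $r$ and $t$ we have $\phi^*\ge k$, so $\dot q\ge1+k^2$. As $\dot a\ge3$, the integral in (3.9) is at least $\frac32(1+k^2)(r-t)^2$, for either order of $r$ and $t$. Thus (3.9) is nonpositive.

Replacing $x_+(r)$ by $x_-(r)$ subtracts $2q(t)a(r)\ge0$ from the left side of (3.9). This proves the claim for $u_+$, and the claim for $u_-$ follows by reflection. By (3.8) and uniqueness, $(x(t),y(t))=(x_+(t),x_-(t))$ for $0<t\le t_1$. Continuity gives the same at $t=0$. □

*Remark 3.4.* The estimate $E(t)=o(\sqrt t)$ cannot be improved for convex sets in $\mathbb R^3$. Indeed, let $\eta$ be any positive function tending to $0$ at $0$. Choose $r_k\in(0,1]$ with $r_{k+1}\le r_k/2$ and $\eta(r_k)\le4^{-k}$. Let $z(0)=0$, let $\dot z=2^{-k}r_k^{-1/2}$ on $(r_k/2,r_k)$, and let $\dot z=0$ elsewhere. Then $z$ is admissible and $z(r_k)\ge2^{-k-1}\sqrt{r_k}$. Theorem 3.3 with $H_0=\mathbb R$ produces a single system for which $\limsup_{t\to0}E(t)/(\eta(t)\sqrt t)=\infty$.

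For a calm mapping, the order of $E$ depends only on $Q$, $\bar w$, $d$, and $\tau$.

**Theorem 3.5.** *Assume that $M$ is calm at $\bar x$ and $\bar\xi\ne0$. Then*

$$
E(t)\asymp\omega(t).
$$

*In particular, $G(s)\asymp s^\gamma$ with $0<\gamma\le1$ implies $E(t)\asymp t^{1/(2-\gamma)}$. Furthermore, for small $t$,*

$$
\psi(2t)-\psi(t)\le C\,\omega(t)^2/t. \tag{3.10}
$$

*Proof.* Let $t$ be small and write $E=E(t)$, so that $t\le CE$. Given $s\ge0$ and $p\in D(s)$, (3.2) allows us to apply Lemma 3.1 with $t'=0$, $x'=y'=\bar x$, $\xi'=d-p$, and some $m$ with $\|m\|\le s$. Taking the infimum over $p$, we obtain

$$
\frac\mu\kappa E^2+t\big(\Gamma(s)-\psi(t)\big)\le\frac{2sE}{\kappa^2}\qquad(s\ge0). \tag{3.11}
$$

Next, the elements $u=-Ay-\sigma\xi\in Mx$ and $v=-Bx+\tau\xi\in My$ are bounded uniformly in $t$, and

$$
\|\tau u+\sigma v-\bar w\|\le LE,\qquad \|d-(u-v)-\xi\|\le LE .
$$

By calmness, $u$ and $v$ lie within $CE$ of their projections onto $Q$. Hence there is a constant $c_1$ with $\operatorname{dist}(d,D(c_1E))\le\|\xi\|+CE$. We may take $c_1>c_2:=\mu\kappa/4$. Squaring and using $t\le CE$, we find

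$$
\psi(t)\le\Gamma(c_1E)+CE. \tag{3.12}
$$

Together, (3.11) and (3.12) give

$$
\frac\mu\kappa E^2+t\big(\Gamma(s)-\Gamma(c_1E)\big)\le\frac{2sE}{\kappa^2}+CtE\qquad(s\ge0). \tag{3.13}
$$

First take $s=c_2E$. By concavity, $\Gamma(c_1E)-\Gamma(s)\le c_1E\,\Gamma'(s)$, and (3.13) becomes

$$
\frac\mu{2\kappa}E^2\le c_1tE\,\Gamma'(s)+CtE .
$$

Thus $s\le CtG'(s)$, and Lemma 2.4(b) gives $E\le C\omega(t)$.

Now take $s=2c_1E$. Then $\Gamma(s)-\Gamma(c_1E)\ge c_1E\,\Gamma'(s)$. Hence (3.13) and $t\le CE$ imply $tG'(s)\le Cs$, and Lemma 2.4(b) gives $\omega(t)\le CE$.

Finally, use (3.12) at $2t$ and (3.11) at $t$ with $s=c_1E(2t)$. This yields

$$
\psi(2t)-\psi(t)\le CE(2t)E(t)/t+CE(2t).
$$

Since $\omega(2t)\le2\omega(t)$ and $\omega(t)\ge t$, (3.10) follows. □

The function $\Gamma$ plays a role similar to that of the distance functions used for Tikhonov regularization by Hofmann [7].

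**Corollary 3.6.** *Under the assumptions of Theorem 3.5, let $H$ be finite dimensional. If $Q$ is polyhedral, or if $\bar w$ lies in the relative interior of $Q$, then $E(t)\asymp t$.*

*Proof.* Let $s>0$ and $p\in D(s)$, with $m$ as in Definition 2.3. If $Q$ is polyhedral, then $p$ violates the linear inequalities defining $D(0)$ by at most $Cs$. The distance to a nonempty polyhedron is bounded by a constant times the largest violation [6], so $\operatorname{dist}(p,D(0))\le Cs$.

In the second case, $m$ is parallel to the affine hull of $Q$, so $\bar w-rm/s\in Q$ for a fixed $r>0$. Convex combinations of this point with $\bar w+m+\sigma p$ and $\bar w+m-\tau p$ show that $rp/(r+s)\in D(0)$. Hence $\|\bar\xi\|\le\|d-p\|+s\|d\|/r$.

In both cases $\|\bar\xi\|\le\operatorname{dist}(d,D(s))+Cs$. Thus $G(s)\asymp s$, and Theorem 3.5 applies. □

*Example 3.7.* Let $1<\nu<\infty$ and $1/\nu+1/\nu'=1$. In $\mathbb R^3$, take $\tau=1/2$, $A=I-f$, $B=I-g$, and $M=N_K$, where

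$$
K=\{x:\ (|x_1|^\nu+|x_2|^\nu)^{1/\nu}\le x_3\},\qquad f=(1,1,-1),\qquad g=(-1,1,-1).
$$

Then $\bar x=0$, $\bar w=(0,1,-1)$, $d=(2,0,0)$, and $Q=\{u:(|u_1|^{\nu'}+|u_2|^{\nu'})^{1/\nu'}\le-u_3\}$.

Suppose that the midpoint of $u,v\in Q$ lies within $s\le1$ of $\bar w$. The linear forms $-u_3$ and $-u_3-u_2$ are nonnegative on $Q$, so $|u_3|\le4$ and $|u_3|-u_2\le3s$. Hence $|u_1|^{\nu'}\le|u_3|^{\nu'}-|u_2|^{\nu'}\le Cs$, and likewise for $v$. It follows that $\bar p=0$ and $\Gamma(s)\le Cs^{1/\nu'}$. The points $(\pm s^{1/\nu'},1,-1-s)$ of $Q$ give $\Gamma(s)\ge8s^{1/\nu'}-4s^{2/\nu'}$. Therefore

$$
E(t)\asymp t^{\nu/(\nu+1)},
$$

and every exponent in $(1/2,1)$ occurs.

Now let $H$ be the space of real symmetric matrices of a given order, with the trace inner product. Let $K$ be the positive semidefinite cone and $M=N_K$. Then $u\in Mx$ means that $x\succeq0$, $u\preceq0$, and $xu=0$. Decompose

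$$
\ker\bar x=W\oplus Z,\qquad W=\operatorname{ran}\bar w,\qquad Z=\ker\bar x\cap\ker\bar w .
$$

Block indices $1$ and $2$ refer to $W$ and $Z$, so that $d_{21}$ maps $W$ into $Z$. Strict complementarity for (2.3) means $Z=\{0\}$.

For $p\in D(0)$, the matrices $\bar w+\sigma p$ and $\bar w-\tau p$ are negative semidefinite and have weighted mean $\bar w$. The sum of their ranges is therefore $W$. Thus $D(0)$ is the set of symmetric operators $p$ on $W$ satisfying $\bar w+\sigma p\preceq0$ and $\bar w-\tau p\preceq0$. Put

$$
\bar a=-\bar w-\sigma\bar p\succeq0,\qquad \bar b=-\bar w+\tau\bar p\succeq0 .
$$

Both constraints hold strictly on $W$ at $p=0$. The optimality conditions for the projection $\bar p$ therefore provide symmetric operators $X,Y$ on $W$ with

$$
\bar\xi_{11}=X-Y,\qquad X,Y\succeq0,\qquad X\bar a=Y\bar b=0. \tag{3.14}
$$

They are unique: for a second pair, $X-X'=Y-Y'$ vanishes on $\operatorname{ran}\bar a+\operatorname{ran}\bar b=W$. Define subspaces $U\subseteq V\subseteq W$ by

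$$
U=\operatorname{ran}\bar a\cap\operatorname{ran}\bar b,\qquad V=\ker X\cap\ker Y .
$$

**Theorem 3.8.** *Let $M=N_K$, where $K$ is the positive semidefinite cone, and assume that $\bar\xi\ne0$. Then*

$$
E(t)\asymp
\begin{cases}
t^{2/3}&\text{if } d_{21}U\ne\{0\},\\
t^{3/4}&\text{if } d_{21}U=\{0\}\text{ and } d_{21}V\ne\{0\},\\
t&\text{if } d_{21}V=\{0\}.
\end{cases}
$$

*Proof.* Let $P$ be the orthogonal projector onto $\operatorname{ran}\bar x$. If $u\in Mx$, then $\bar xu=(\bar x-x)u$, so $\|Pu\|\le C\|u\|\|x-\bar x\|$. The matrix $(I-P)u(I-P)$ belongs to $Q$ and lies within $2\|Pu\|$ of $u$. Hence $M$ is calm at $\bar x$. By Theorem 3.5, it suffices to show that $G(s)$ has order $s^{1/2}$, $s^{2/3}$, and $s$ in the three cases.

Let $0<s\le1$. Writing $p=\bar p+h$, we see that $\Gamma(s)$ is the supremum of

$$
\Phi(h)=2\langle\bar\xi,h\rangle-\|h\|^2
$$

over the symmetric operators $h,m$ on $W\oplus Z$ which satisfy

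$$
a:=\bar a-\sigma h+m\succeq0,\qquad b:=\bar b+\tau h+m\succeq0,\qquad \|m\|\le s. \tag{3.15}
$$

We begin with the upper bounds. We may assume $\Phi(h)\ge0$, so that $h,a,b$ are bounded. Since $\tau a_{22}+\sigma b_{22}=m_{22}$, the blocks $a_{22},b_{22},h_{22}$ are $O(s)$. Put

$$
\chi=\langle X,a_{11}\rangle/\sigma+\langle Y,b_{11}\rangle/\tau\ge0 .
$$

By (3.14), $\langle\bar\xi_{11},h_{11}\rangle=-\chi+O(s)$. Also $\bar\xi_{21}=d_{21}$. Let $\{e_j\}$ be an orthonormal basis of $Z$, and put $\zeta_j=d_{21}^{\mathsf T}e_j\in W$. Then

$$
\Phi(h)\le4\sum_j\|h_{21}\zeta_j\|-2\chi-\|h\|^2+Cs. \tag{3.16}
$$

For $\zeta\in W$, positive semidefiniteness gives $\|a_{21}\zeta\|^2\le\|a_{22}\|\langle a\zeta,\zeta\rangle$, and similarly for $b$. This is the estimate behind the error bounds of Sturm [15]. Since $a_{21}=-\sigma h_{21}+O(s)$ and $b_{21}=\tau h_{21}+O(s)$, we obtain

$$
\|h_{21}\zeta\|\le C\sqrt{s\min\{\langle a\zeta,\zeta\rangle,\langle b\zeta,\zeta\rangle\}}+Cs\|\zeta\|. \tag{3.17}
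$$

In particular, $\Gamma(s)\le C\sqrt s$ in all cases.

Suppose that $d_{21}U=\{0\}$. Then each $\zeta_j$ lies in $U^\perp=\ker\bar a+\ker\bar b$, where complements and kernels are taken in $W$. Fix a corresponding decomposition of each $\zeta_j$. For $\zeta\in\ker\bar a$, we have $\langle a\zeta,\zeta\rangle\le(\|h\|+s)\|\zeta\|^2$, and similarly for $b$ on $\ker\bar b$. Applying (3.17) to each summand, we get from (3.16)

$$
\Phi(h)\le C\sqrt{s\|h\|}-\|h\|^2+Cs\le Cs^{2/3}.
$$

Suppose that $d_{21}V=\{0\}$. Then each $\zeta_j$ lies in $V^\perp=\operatorname{ran}X+\operatorname{ran}Y$. For $\zeta\in\operatorname{ran}X$, we have $\zeta\zeta^{\mathsf T}\preceq C\|\zeta\|^2X$, so $\langle a\zeta,\zeta\rangle\le C\chi\|\zeta\|^2$. The same holds for $b$ on $\operatorname{ran}Y$. Therefore

$$
\Phi(h)\le C\sqrt{s\chi}-2\chi+Cs\le Cs .
$$

This settles the third case.

For the lower bounds, take $\zeta\in W$ and a unit vector $e\in Z$ with $\langle d_{21}\zeta,e\rangle>0$. Suppose that $r>0$ and a symmetric operator $h_0$ on $W$ satisfy

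$$
\bar a-\sigma h_0\succeq\sigma^2r\zeta\zeta^{\mathsf T},\qquad \bar b+\tau h_0\succeq\tau^2r\zeta\zeta^{\mathsf T},\qquad \langle X-Y,h_0\rangle=0. \tag{3.18}
$$

Set $h=h_0+\sqrt{rs}\,(e\zeta^{\mathsf T}+\zeta e^{\mathsf T})$ and $m=see^{\mathsf T}$. Then

$$
a\succeq(\sigma\sqrt r\,\zeta-\sqrt s\,e)(\sigma\sqrt r\,\zeta-\sqrt s\,e)^{\mathsf T},\qquad b\succeq(\tau\sqrt r\,\zeta+\sqrt s\,e)(\tau\sqrt r\,\zeta+\sqrt s\,e)^{\mathsf T}.
$$

Hence (3.15) holds, and

$$
\Gamma(s)\ge4\sqrt{rs}\,\langle d_{21}\zeta,e\rangle-\|h_0\|^2-2rs\|\zeta\|^2. \tag{3.19}
$$

In the first case we choose $\zeta\in U$. Then (3.18) holds with $h_0=0$ and a small fixed $r$, and (3.19) gives $\Gamma(s)\ge\sqrt s/C$ for small $s$.

In the second case we choose $\zeta\in V$ and write $\zeta=\zeta_a+\zeta_b$, with $\zeta_a\in\operatorname{ran}\bar a$ and $\zeta_b\in\operatorname{ran}\bar b$. By (3.14), $X\zeta_a=Y\zeta_b=0$. Since $X\zeta=Y\zeta=0$, both summands lie in $V$. Put

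$$
h_0=2r(\zeta_a\zeta_a^{\mathsf T}-\zeta_b\zeta_b^{\mathsf T}),
$$

so that $\langle X-Y,h_0\rangle=0$. For small $r$ we have $\bar a\succeq4\sigma r\zeta_a\zeta_a^{\mathsf T}$, and hence

$$
\bar a-\sigma h_0\succeq2\sigma r(\zeta_a\zeta_a^{\mathsf T}+\zeta_b\zeta_b^{\mathsf T})\succeq\sigma r\zeta\zeta^{\mathsf T}.
$$

Likewise $\bar b+\tau h_0\succeq\tau r\zeta\zeta^{\mathsf T}$. Thus (3.18) holds for all small $r$, with $\|h_0\|\le Cr$. Taking $r=\varepsilon s^{1/3}$ in (3.19), with $\varepsilon>0$ small and fixed, we obtain $\Gamma(s)\ge s^{2/3}/C$ for small $s$. □

*Example 3.9.* All three cases occur for matrices of order two. Take $\tau=1/2$, $A=I-f$, and $B=I-g$, where

$$
f=\begin{pmatrix}\alpha-1&1\\1&0\end{pmatrix},\qquad g=\begin{pmatrix}-\alpha-1&-1\\-1&0\end{pmatrix},\qquad\alpha\ge0 .
$$

The averaged inclusion does not depend on $\alpha$, and $\bar x=0$, $\bar w=\operatorname{diag}(-1,0)$. Identifying blocks with numbers, we have $d_{11}=2\alpha$, $d_{21}=2$, and $D(0)=[-2,2]$. Hence $\bar a=\max\{1-\alpha,0\}$, $\bar b>0$, $X=2\max\{\alpha-1,0\}$, and $Y=0$. So $E(t)$ has order $t^{2/3}$ for $\alpha<1$, order $t^{3/4}$ for $\alpha=1$, and order $t$ for $\alpha>1$.

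Letting the step sizes decrease during the iteration of $F_t$ gives the following incremental method for (2.3).

*Algorithm 3.10.* Let $\{t_n\}_{n\ge1}$ be a nonincreasing sequence of positive numbers tending to $0$. Starting from any $x_1\in H$, compute

$$
y_n=J_{\sigma t_n}(x_n-\sigma t_nBx_n),\qquad x_{n+1}=J_{\tau t_n}(y_n-\tau t_nAy_n).
$$

Put

$$
E_n=\|x_n-\bar x\|+\|y_n-\bar x\|,\qquad \ell=\limsup_{n\to\infty}\Big(\frac1{t_{n+1}}-\frac1{t_n}\Big).
$$

Thus $\ell=1/c$ for $t_n=c/n$, and $\ell=0$ for $t_n=cn^{-\gamma}$ with $0<\gamma<1$.

**Theorem 3.11.** *For every starting point of Algorithm 3.10, the following statements hold.*

(a) *If $\ell<2\mu$, then $E_n=o(\sqrt{t_n})$.*

(b) *Assume that $M$ is calm at $\bar x$ and $\bar\xi\ne0$. If $\ell<\mu$, then $E_n=O(\omega(t_n))$. Moreover, there is $\ell_0>0$, independent of $x_1$ and $\{t_n\}$, such that $E_n\asymp\omega(t_n)$ whenever $\ell<\ell_0$. If $\ell=0$, then $E_n/E(t_n)\to1$.*

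*Proof.* For large $n$, put $\delta_n=\|x_n-x(t_n)\|$ and $\Delta_n=\psi(t_n)-\psi(t_{n+1})$. Since $\|y_n-y(t_n)\|\le\delta_n$,

$$
|E_n-E(t_n)|\le2\delta_n. \tag{3.20}
$$

Choose $\ell'>\ell$ and $q\in(1,3]$ such that $\eta:=\mu-q\ell'/2>0$. For large $n$, we have $t_n-t_{n+1}\le\ell't_n^2$ and $t_{n+1}\ge t_n/2$. By (3.5),

$$
\delta_{n+1}\le\theta(t_n)\delta_n+\|x(t_n)-x(t_{n+1})\|\le\theta(t_n)\delta_n+Ct_n\sqrt{\ell'\Delta_n}.
$$

By (2.2) and Bernoulli's inequality, for large $n$,

$$
(1+\eta t_n)\theta(t_n)^2\le1-q\ell't_n\le(1-\ell't_n)^q\le(t_{n+1}/t_n)^q .
$$

Using $(u+v)^2\le(1+\eta t_n)u^2+(1+(\eta t_n)^{-1})v^2$, we obtain

$$
\delta_{n+1}^2\le(t_{n+1}/t_n)^q\delta_n^2+\frac{C\ell'}\eta\,t_n\Delta_n .
$$

Dividing by $t_{n+1}^q$ and summing, we find that for all large $n_0$ and all $n>n_0$,

$$
\delta_n^2\le\Big(\frac{t_n}{t_{n_0}}\Big)^q\delta_{n_0}^2+\frac{C\ell'}\eta\,t_n^q\sum_{k=n_0}^{n-1}t_k^{1-q}\Delta_k. \tag{3.21}
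$$

The sum in (3.21) is at most $t_n^{1-q}\psi(t_{n_0})$. Since $q>1$, it follows that $\limsup_n\delta_n^2/t_n\le C\ell'\psi(t_{n_0})/\eta$. Letting $n_0\to\infty$ gives $\delta_n=o(\sqrt{t_n})$. Statement (a) follows from (3.20) and Theorem 3.2.

For (b), the condition $\ell<\mu$ allows us to take $q>2$. Group the indices $k$ in (3.21) according to $2^jt_n\le t_k<2^{j+1}t_n$, where $j\ge0$. By (3.10) and Lemma 2.4(a), the sum of the $\Delta_k$ over a nonempty group is at most

$$
\psi(2^{j+1}t_n)-\psi(2^{j-1}t_n)\le\frac{C\omega(2^jt_n)^2}{2^jt_n}\le\frac{C2^j\omega(t_n)^2}{t_n}.
$$

The sum in (3.21) is therefore at most $Ct_n^{-q}\omega(t_n)^2\sum_{j\ge0}2^{(2-q)j}$. Also $t_n^q=o(\omega(t_n)^2)$, because $\omega(t)\ge t$. Consequently,

$$
\limsup_{n\to\infty}\frac{\delta_n^2}{\omega(t_n)^2}\le\frac{C\ell'}{\eta(1-2^{2-q})}.
$$

With (3.20) and Theorem 3.5, this gives $E_n=O(\omega(t_n))$.

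If $\ell<\mu/3$, take $q=3$ and let $\ell'$ decrease to $\ell$, so that eventually $\eta\ge\mu/2$. Since $E(t)\asymp\omega(t)$, we obtain $\limsup_n|E_n/E(t_n)-1|\le C\sqrt\ell$. The remaining assertions follow. □

*Remark 3.12.* When $A$ and $B$ are gradients, $\tau=1/2$, and $M=N_K$, Algorithm 3.10 is the method of [12] with two components. For $t_n=c/n$ with $c>1/(2\mu)$, Theorem 3.11 improves the bound $O(n^{-1/2})$ to $o(n^{-1/2})$. For large $c$, Example 3.7 gives the exact order $n^{-\nu/(\nu+1)}$, so the exponent $1/2$ cannot be raised for these steps. Example 3.9 gives the exact orders $n^{-2/3}$, $n^{-3/4}$, and $n^{-1}$. Thus the bound $O(n^{-1})$ of [4] does not extend to constrained problems, even for two quadratics with the identity as Hessian. The results of [4, 12] allow any number of components and require strong convexity only of their sum; our theorems concern two components, each strongly monotone and Lipschitz.
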